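\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage{mdframed}
\usepackage[algoruled,linesnumbered,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newcommand{\Act}{\mathit{Act}}
\newcommand{\rand}{\alpha_{\mathrm{rand}}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\fG}{\mathcal{G}}
\newcommand{\fH}{\mathcal{H}}
\newcommand{\fC}{\mathcal{C}}
\newcommand{\quit}{\mathsf{quit}}
\newcommand{\Refute}{\textsc{refute}}
\newcommand{\Trim}{\textsc{trim}}
\newcommand{\Sweep}{\textsc{sweep}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\emph{#1}}

\title{Certifying Depth-$k$ Decision Trees for MDPs\\by Pruning: A Tight Exponent under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Certifying Decision Trees for MDPs by Pruning}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
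Deductive synthesis finds an optimal decision tree of depth $k$ for a Markov decision process (MDP) by splitting families of trees until an MDP abstraction rules out each family. This paper determines how much a better splitting rule can guarantee. Let $L$ be the number of families that the best possible splits must rule out to prove optimality. We first show that every deterministic rule that sees only the transition graph, the current family, and its maximizing policy with the induced chain can need $2^{2^k-k}$ iterations although $L=O(k2^k)$. This covers the harmonization rule of \textsc{dtPaynt}, run with a deterministic, stateless solver. We then give a lookahead procedure that, given an optimal tree, proves optimality with $L^{k+O(\log k)}$ model-checking calls on MDPs with $\poly(k)$ variables and actions and $2^{\poly(k)}$ states. Our main result is that this exponent is optimal, including its leading constant. Under the strong exponential time hypothesis (SETH), no deterministic algorithm that proves optimality by pruning sub-MDPs runs in time $O((|M|\cdot L)^{ck})$ for any $c<1$, even on acyclic MDPs $M$ with one variable and six actions.
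\end{abstract}

\section{Introduction}

Markov decision processes (MDPs) model systems in which a controller chooses actions with random outcomes. Probabilistic model checkers compute optimal controllers, called policies, as tables with one row per state. Decision trees (DTs) are much easier to inspect, which motivates the search for the best DT of a given depth. Andriushchenko, \v{C}e\v{s}ka, Junges and Mac\'ak~\cite{source} solve this problem with the abstraction-refinement loop \textsc{dtPaynt}. The loop overapproximates a family of trees by a sub-MDP and discards the family if this sub-MDP cannot beat the best tree found so far, the \emph{incumbent}. Otherwise it splits the family, guided by an SMT-based technique called \emph{harmonization}. In their experiments, the final tree is usually found early, yet most runs time out before the remaining families are ruled out. \emph{This paper determines how close an algorithm can come to the best possible splits in this second phase.}

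\paragraph{Illustrative example.}
A robot must cross a corridor of $128$ cells, grouped into $64$ consecutive pairs. Neighbouring pairs require different kinds of action, so a DT of depth $6$ that crosses the corridor safely spends one leaf on each pair. Within a pair, the two cells prefer different actions of the required kind. Ignoring a preference is almost harmless, except in one critical pair, where it is fatal with probability $1/2$. The robot can also quit and win with probability $1/2$. No DT of depth $6$ does better than quitting, and with well-chosen splits the loop proves this in at most $1{,}539$ iterations. Harmonization, however, sees the same conflict in all $64$ pairs. For some position of the critical pair, it needs at least $2^{58}$ iterations (Theorem~\ref{thm:guided}).

\paragraph{Problem setup.}
Fix an MDP $M$ and a depth $k$. A \emph{certificate} is a hierarchy of splits after which the abstraction shows that no family beats the optimal tree. We write $L$ for the least number of final families in a certificate. Thus $L$ measures the work of the loop with perfect splitting advice. We ask how much work is needed, as a function of $L$, without the advice. We supply an optimal tree as part of the input, since finding one is NP-hard even when $L=1$ (Remark~\ref{rem:incumbent}).

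\paragraph{State-of-the-art: Deductive synthesis.}
In~\cite{source}, the synthesis problem is shown to be NP-hard and the loop is shown to be sound and complete. The same abstraction has since been combined with conflict-driven clause learning~\cite{smpmc}. We know of no result for these methods that compares their work with $L$. Hardness of synthesis does not settle the comparison, because hard instances may simply have no small certificate.

\paragraph{State-of-the-art: Proof search.}
The analogous question for propositional proofs is known as automatability. Tree-like resolution proofs can be found in time quasi-polynomial in the size of the formula and of its shortest proof~\cite{bp}. Quasi-polynomial lower bounds hold under versions of the exponential time hypothesis~\cite{rezende,carenini}, and such hardness results carry over to branch-and-bound for integer programs~\cite{gp}. These bounds leave at least a constant factor in the exponent open.

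\paragraph{Our approach: Monotone formulas as pruning conditions.}
We show that any monotone formula can be made the condition under which a family is pruned. The size of the best certificate is then governed by the smallest satisfying set of the formula. We combine hashing with a list-recoverable code to encode a SAT instance in such a formula. The code loses only a vanishing fraction of its bits, which is what preserves the leading constant in the exponent.

\paragraph{Contributions.}
We prove three results.
\begin{enumerate}
\item Every deterministic \emph{policy-guided} splitting rule (Def.~\ref{def:guided}) needs $2^{2^k-k}$ iterations on some MDP with $O(2^k)$ states and $L=O(k2^k)$. Harmonization with a deterministic, stateless solver is such a rule (Theorem~\ref{thm:guided}).
\item Given the optimal value, a recursive lookahead finds a certificate with at most $2L^{k+2+\log\beta}$ model-checking calls. Here $\beta$ is linear in the numbers of variables and actions and logarithmic in the number of variable values (Theorem~\ref{thm:upper}).
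\item Under SETH, no deterministic algorithm that proves optimality by pruning sub-MDPs runs in time $O((|M|\cdot L)^{ck})$ with $c<1$, even on instances with $\log\beta=O(\log k)$ (Theorem~\ref{thm:lower}). This also covers non-rectangular families and pruning by counterexamples.
\end{enumerate}
Harmonization can therefore be replaced by a rule whose overhead is essentially a $k$-th power, and under SETH this is as far as pruning can go.

\section{Background and Problem Statement}

We write $[m]=\{1,\dots,m\}$. Logarithms are binary. Our model follows~\cite{source}.

\begin{definition}[MDP]
An \emph{MDP} $M=(S,s_0,\Act,P)$ has finite sets $S$ of states and $\Act$ of actions, an initial state $s_0$, and a partial function $P$ from state--action pairs to distributions over $S$. An action is \emph{available} in $s$ if $P$ is defined for it.
\end{definition}
A \emph{policy} $\sigma$ picks an available action in every state and induces a Markov chain $M^\sigma$. Its \emph{value} $V(\sigma)$ is the probability of reaching a given goal set from $s_0$, and $V(M)=\max_\sigma V(\sigma)$. The set $\Act$ contains a \emph{random action} $\rand$, available everywhere, which executes one of the other available actions uniformly at random. A \emph{sub-MDP} keeps a non-empty set of \emph{enabled} actions in each state, with their distributions unchanged. States are valuations of integer variables $v_1,\dots,v_d$, and $W$ is the set of values that occur. We write $|M|$ for the length of an explicit encoding of $M$, including the valuations and the goal set.

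\paragraph{Hypotheses.}
The \emph{exponential time hypothesis} (ETH) states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in deterministic time $O(2^{\delta n})$. \emph{SETH} states that for every $\delta<1$ there is an $\ell$ such that $\ell$-SAT cannot be solved in this time~\cite{ip}.

\subsection{Families of Decision Trees}

A \emph{$k$-DT} is a complete binary tree of depth $k\ge1$; shallower trees are padded. Each inner node $n$ has a \emph{variable parameter} $\mathcal{D}_n\in[d]$ and a \emph{bound parameter} $\mathcal{B}_n\in W$. It sends state $s$ to the left if $s(v_{\mathcal{D}_n})\le\mathcal{B}_n$ and to the right otherwise. Each leaf $n$ has an \emph{action parameter} $\mathcal{A}_n\in\Act$. We identify a $k$-DT with its parameter assignment $f$. The policy $\sigma_f$ plays in $s$ the action of the leaf that $s$ reaches, or $\rand$ if that action is unavailable. We put $\opt=\max_f V(\sigma_f)$.

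\begin{definition}[Family, family-MDP]
A \emph{family} $\fF$ gives every parameter $x$ a non-empty domain $\fF(x)$ and contains all trees $f$ with $f(x)\in\fF(x)$ for all $x$. The family of all $k$-DTs is $\fF_k$. The \emph{family-MDP} $M(\fF)$ is the sub-MDP that enables the actions $\{\sigma_f(s)\mid f\in\fF\}$ in state $s$. We write $U(\fF)=V(M(\fF))$.
\end{definition}
The number $U(\fF)$ bounds the value of every tree in $\fF$, is exact for singletons, and cannot increase when $\fF$ shrinks. We refer to one evaluation of $U$ as a \emph{model-checking call}.

\paragraph{Abstraction refinement.}
A \emph{split} divides a family in two by partitioning one domain into two non-empty parts. For a bound parameter, one part must lie below the other. The \emph{loop}~\cite[Alg.~1]{source} maintains an incumbent and a stack of families, initially containing $\fF_k$. Each iteration pops a family $\fF$ and computes a maximizing policy $\sigma$ of $M(\fF)$. If $V(\sigma)$ does not exceed the value of the incumbent, $\fF$ is discarded. Otherwise, if a tree in $\fF$ implements $\sigma$, this tree becomes the incumbent and $\fF$ is discarded. In the remaining case, a \emph{splitting rule} splits $\fF$ and both parts are pushed.

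\subsection{Problem Statement}

\begin{definition}[Certificate]
A \emph{$\theta$-certificate} of $\fF$ is a binary tree of families with root $\fF$ in which every inner node is split into its children and every leaf $\fG$ satisfies $U(\fG)\le\theta$. Its \emph{size} is its number of leaves. The minimum size is $L_\theta(\fF)$, or $\infty$ if there is no such tree. We put $L=L_{\opt}(\fF_k)$.
\end{definition}
The families of a complete run of the loop form an $\opt$-certificate, so every run has at least $2L-1$ iterations. Conversely, all inner nodes of a minimum certificate have $U>\opt$. A run that starts with an optimal incumbent and follows this certificate thus has exactly $2L-1$ iterations.

\begin{mdframed}
\textbf{Certification problem}: Given an MDP $M$, a depth $k$ and an optimal $k$-DT, find an $\opt$-certificate of $\fF_k$ with as little work as possible relative to $L$.
\end{mdframed}

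\begin{remark}[The incumbent]\label{rem:incumbent}
The positive instances of the NP-hardness reduction in~\cite{source} have a tree of value $1$, and hence $L=1$. So $L$ says nothing about the cost of finding an optimal tree.
\end{remark}

\section{Limits of Policy-Guided Splitting}

In this section, we introduce the MDPs used in both of our lower bounds and apply them to harmonization.

\subsection{Block MDPs}

The trees in $\fF_k$ choose their own predicates. The following MDPs make all but one choice of predicates cheap to rule out. Throughout, $m=2^k$.

\begin{definition}[Block MDP]
A \emph{block MDP} has one variable and states $1,\dots,N+2$. The states $N+1$ (the \emph{goal}) and $N+2$ (the \emph{sink}) are absorbing. The other states, among them $s_0=1$, form consecutive intervals $I_1<\dots<I_m$ of size at least two, the \emph{blocks}. The first state $p_i$ and the last state $q_i$ of $I_i$ are \emph{anchors}. The six actions $o_0,o_1,e_0,e_1,\quit,\rand$ are available everywhere. In block $I_i$:
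\begin{itemize}
\item the actions $o_0,o_1$ are \emph{legal} if $i$ is odd, and $e_0,e_1$ are legal if $i$ is even;
\item the other two of these four actions lead to the sink;
\item $\quit$ leads to the goal and to the sink with probability $1/2$ each.
\end{itemize}
A \emph{legal path} is a path from $s_0$ to the goal that uses only legal actions. We require that every legal path visits all anchors.
\end{definition}
We call the legal actions of a block \emph{bit $0$} and \emph{bit $1$}, after their subscripts. We call a block MDP \emph{acyclic} if its only cycles are the loops at the goal and the sink.

The tree that always quits has value $1/2$. Call the choice of an action in a block state \emph{risky} if it leads to the sink with probability at least $1/2$. Every choice that is not legal is risky; for $\rand$ the probability is at least $(2+\frac12)/5=\frac12$. By conditioning on the first risky choice of a run, we obtain the following.

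\begin{lemma}\label{lem:risk}
If every path from $s_0$ to the goal in a sub-MDP of a block MDP contains a risky choice, its value is at most $1/2$. In particular, this holds if it has no legal path.
\end{lemma}

Number the leaves $1,\dots,m$ from left to right. The \emph{canonical family} $\fC$ fixes the bound of each inner node to $q_h$, where $h$ is the last leaf of its left subtree, and leaves the actions unrestricted. Its trees send block $I_i$ to leaf $i$. For $\xi\in\{0,1\}^m$, let $f_\xi\in\fC$ be the tree that plays bit $\xi_i$ in block $I_i$.

\begin{lemma}\label{lem:force} \emph{(Proof in App.~\ref{app:force}.)}
Every block MDP satisfies $L_{1/2}(\fF_k)\le k2^{k+1}+L_{1/2}(\fC)$.
\end{lemma}
The idea is that a non-canonical bound sends anchors from more blocks into a subtree than it has leaves. Following the overloaded side leads to a leaf that would have to serve two neighbouring blocks.

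\subsection{Harmonization}

\begin{definition}[Policy-guided rule]\label{def:guided}
A splitting rule is \emph{policy-guided} if its split is a function of the action-labelled transition graph of $M$ (with the valuations, the initial state and the goal set), the current family $\fF$, the maximizing policy $\sigma$, and the chain $M^\sigma$.
\end{definition}
We assume here that $\sigma$ takes a fixed action in absorbing states, where all actions coincide. Harmonization, as described in~\cite{source}, extracts an unsatisfiable core that shows why no tree in $\fF$ implements $\sigma$. It then looks for two trees that differ in one parameter and jointly implement $\sigma$ on the core, and splits that parameter. If there are none, it splits a parameter of the core. The formulas and the breadth-first state order used in these steps depend only on the data in Def.~\ref{def:guided}. Harmonization is therefore policy-guided whenever the solver and the tie-breaking are deterministic and keep no state between iterations.

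\begin{theorem}\label{thm:guided} \emph{(Proof in App.~\ref{app:guided}.)}
For every $k\ge1$ and every policy-guided rule, there is an acyclic block MDP with $2^{k+1}+2$ states and $L\le k2^{k+1}+2$ on which the loop needs at least $2^{2^k-k}$ iterations, even if it starts with an optimal incumbent.
\end{theorem}
The MDP is the corridor from the introduction. Until a family is pruned, its maximizing policy respects the preferences in the critical block, and so does not reveal which block is critical.

\section{Splitting with Lookahead}

We now give a procedure that is competitive with the best certificate. Every certificate has a path from the root to a leaf such that each subtree hanging off the path has at most half the leaves. If we can recursively find certificates of half the size, we can cut off these subtrees by trying all candidates. A wrong candidate does no harm, because of the following lemma.

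\begin{lemma}\label{lem:mono}
If $\fF'\subseteq\fF$ are families, then $L_\theta(\fF')\le L_\theta(\fF)$.
\end{lemma}
\begin{proof}
Intersect every node of a certificate of $\fF$ with $\fF'$, delete the empty nodes, and contract nodes with one child. The remaining divisions are splits, and $U$ has not increased at any leaf. \qed
\end{proof}

This scheme goes back to~\cite{eh,bp}. To obtain the leading constant $1$ in the exponent, we schedule many cheap and few expensive rounds, in the pattern used by Parys for parity games~\cite{parys}. To avoid a linear dependence on $|W|$ at each level of the recursion, we treat bounds by binary search.

\begin{algorithm}[t]
\DontPrintSemicolon
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\SetKwProg{Fn}{Function}{}{}
\Input{MDP $M$, depth $k$, threshold $\theta\ge\opt$}
\Output{a $\theta$-certificate of $\fF_k$}
\For{$j=1,2,\dots$}{
  \lIf{$\Refute(\fF_k,j)$}{\Return the certificate recorded by this call}
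}
\Fn{$\Refute(\fF,j)$}{
  \lFor{$i=1,2,3$}{$\fF\gets\Trim(\fF,j-1)$}
  \Return whether $\fF=\emptyset$ or $U(\fF)\le\theta$\;
}
\Fn{$\Trim(\fF,j)$}{
  \lIf{$j=0$}{\Return $\fF$}
  \Return $\Trim(\Sweep(\Trim(\fF,j-1),j),j-1)$\;
}
\Fn{$\Sweep(\fF,j)$}{
  \ForEach{variable or action parameter $x$ and each $a\in\fF(x)$}{
    \lIf{$\Refute(\fF[x\mapsto\{a\}],j)$}{remove $a$ from $\fF(x)$}
  }
  \ForEach{bound parameter $x$}{
    remove an initial, then a final segment of $\fF(x)$ by binary search\;\label{line:search}
  }
  \Return $\fF$\;
}
\caption{Recursive lookahead}
\label{alg}
\end{algorithm}

The procedure is given in Algorithm~\ref{alg}. We write $\fF[x\mapsto Z]$ for $\fF$ with the domain of $x$ replaced by $Z$. If a domain is or becomes empty, the family is $\emptyset$ and \Sweep{} returns at once.

The binary search on l.~\ref{line:search} works as follows. Let $\fF(x)=\{w_1<\dots<w_r\}$, and start with $\mathit{lo}=0$ and $\mathit{hi}=r+1$. While $\mathit{hi}>\mathit{lo}+1$, let $i=\lfloor(\mathit{lo}+\mathit{hi})/2\rfloor$ and call $\Refute(\fF[x\mapsto\{w_1,\dots,w_i\}],j)$. Set $\mathit{lo}=i$ if the call succeeds and $\mathit{hi}=i$ otherwise. Finally, remove $w_1,\dots,w_{\mathit{lo}}$. Final segments are treated symmetrically. Every removal is recorded together with the certificate of the removed part.

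\begin{theorem}\label{thm:upper} \emph{(Proof in App.~\ref{app:upper}.)}
Let $\beta=d+|\Act|+2\lceil\log(|W|+1)\rceil$ and $\theta\ge\opt$. Algorithm~\ref{alg} returns a $\theta$-certificate of $\fF_k$. The number of model-checking calls and the size of the certificate are at most
\[ 2\,L_\theta(\fF_k)^{\,k+2+\log\beta}. \]
For $\theta=\opt$, the running time is at most $L^{k+2+\log\beta}\cdot\poly(|M|,2^k)$.
\end{theorem}
With $\poly(k)$ variables and actions and $2^{\poly(k)}$ states, the exponent is $k+O(\log k)$. On the MDPs of Theorem~\ref{thm:guided}, the lookahead makes $2^{O(k^2)}$ calls.

\begin{remark}[Unknown optimum]
For $\theta<\opt$ the lookahead never succeeds. It can therefore be run alongside any anytime search, with $\theta$ set to the value of the incumbent and a restart after each improvement. Theorem~\ref{thm:upper} applies from the moment the incumbent is optimal.
\end{remark}

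\section{Optimality of the Exponent}

Our main result is that the factor $k$ in the exponent cannot be lowered. It holds for a class of algorithms that need not split families at all.

\begin{definition}[Pruning-based algorithm]
A \emph{cover} is a list of sub-MDPs of $M$ such that every $\sigma_f$ with $f\in\fF_k$ is a policy of one of them. An algorithm is \emph{pruning-based} if, given $M$, $k$ and an optimal $k$-DT, it outputs a cover whose members have value at most $\opt$. The members may be represented in any way, but each takes at least one step to output.
\end{definition}
The loop is pruning-based under every splitting rule, and so is Algorithm~\ref{alg}. The same holds for any search over $\fF_k$ that justifies each discarded set of trees by the value of one sub-MDP, as counterexamples~\cite{cegis} and the theory conflicts of~\cite{smpmc} do. Since a cover concerns policies, trees with the same policy can be identified for free.

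\begin{theorem}\label{thm:lower}
Assume SETH and let $0<c<1$. No deterministic pruning-based algorithm runs in time $O((|M|\cdot L)^{ck})$, even on acyclic block MDPs with $2^k\le|M|\le2^{k^7}$. Assuming only ETH, the same holds for some $c>0$.
\end{theorem}
On this class of MDPs, Theorem~\ref{thm:upper} gives time $(|M|\cdot L)^{k+O(\log k)}$, so the two exponents agree up to a factor $1+o(1)$. Moreover, an iteration of the loop with a polynomial-time splitting rule takes time $\poly(|M|)$ on this class once the incumbent is optimal. This gives the following.

\begin{corollary}
Assume SETH and let $0<c<1$. No deterministic polynomial-time splitting rule makes the loop terminate in $O(L^{ck})$ iterations on all inputs, even from an optimal incumbent.
\end{corollary}

We prove Theorem~\ref{thm:lower} in two steps.

\subsection{From Monotone Formulas to MDPs}

A \emph{monotone formula} $\psi$ is built from variables $y_1,\dots,y_m$ with $\land$ and $\lor$. Its size $|\psi|$ is the number of variable occurrences. For $Y\subseteq[m]$, let $\psi(Y)$ be its truth value when exactly the variables indexed by $Y$ are true. Let $w(\psi)=\min\{|Y| : \psi(Y)=1\}$.

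\begin{proposition}\label{prop:embed} \emph{(Proof in App.~\ref{app:embed}.)}
From a monotone formula $\psi$ over $m=2^k$ variables, one can construct in time $\poly(|\psi|,m)$ an acyclic block MDP $M_\psi$ with $2|\psi|+2m+2$ states such that
\begin{enumerate}
\item $\opt=1/2$ and $L\le2^{w(\psi)}+k2^{k+1}$, and
\item every cover by sub-MDPs of value less than $1$ has at least $2^{w(\psi)}$ members.
\end{enumerate}
\end{proposition}
The MDP evaluates $\psi$, reading $y_i$ as ``the bit of block $I_i$ is fixed'', and moves to the goal if $\psi$ is false. To show that a bit is not fixed, a policy plays bit $0$ and then bit $1$ in two states of the block. No tree in $\fC$ can do this, but the abstraction can until the action parameter of leaf $i$ is split.

\begin{example}
For $\psi=(y_1\land y_2)\lor(y_3\land\dots\land y_m)$, fixing the bits of the first two blocks divides $\fC$ into four families, all of which are pruned. A rule that starts with the other blocks creates $2^{m-2}$ families.
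\end{example}

\subsection{From Satisfiability to Monotone Formulas}

\begin{proposition}\label{prop:gap} \emph{(Proof in App.~\ref{app:gap}.)}
Fix $\ell$. From an $\ell$-CNF $\Phi$ with a sufficiently large number $n$ of variables, one can compute in deterministic time $2^{o(n)}$ an integer $k$ with $k^8=(1+o(1))n$ and a monotone formula $\psi$ over $2^k$ variables such that $|\psi|\le2^{O(k^6\log k)}$ and
\[ w(\psi)\le k^7 \text{ if $\Phi$ is satisfiable},\qquad w(\psi)>k^8\text{ otherwise}. \]
\end{proposition}
A set of $k^7$ variables out of $2^k$ can carry almost $k^8$ bits, and we use it to spell out an assignment of $\Phi$. A larger set may mix several assignments and satisfy each clause with a different one. As in Marx's inapproximability proof~\cite{marx}, hashing separates the mixed assignments. Hashing each of the $k^7$ symbols separately would make $\psi$ larger than the certificate we want to hide. We therefore first encode groups of $k$ symbols with a list-recoverable code and hash whole codewords.

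\begin{proof}[of Theorem~\ref{thm:lower}]
Suppose that a pruning-based algorithm runs in time $O((|M|\cdot L)^{ck})$ on the stated class, and fix a rational $c'$ with $c<c'<1$. Given an $\ell$-CNF $\Phi$ with $n$ large, compute $k$, $\psi$ and $M=M_\psi$ in time $2^{o(n)}$. We have $2^k\le|M|\le2^{O(k^6\log k)}\le 2^{k^7}$, and the tree that always quits is optimal. Run the algorithm on this input for $2^{\lceil c'k^8\rceil}$ steps.

If $\Phi$ is satisfiable, then $L\le2^{k^7}+k2^{k+1}$. Hence $(|M|\cdot L)^{ck}\le2^{(c+o(1))k^8}$, and the algorithm halts in time. If $\Phi$ is unsatisfiable, the output has more than $2^{k^8}$ members by Proposition~\ref{prop:embed}(2), so the algorithm does not halt in time.

This decides $\ell$-SAT in time $2^{(c'+o(1))n}$. As $c'<1$ does not depend on $\ell$, SETH fails. For the claim under ETH, take $\ell=3$ and choose $c<c'<\delta$, where $\delta$ is the constant of ETH. \qed
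\end{proof}

\begin{remark}[Scope]
Theorem~\ref{thm:lower} concerns proofs by pruning. The optimum of $M_\psi$ is always $1/2$, so the theorem does not assert that this value is hard to compute. It also makes no claim about methods that use other relaxations, such as the linear programs of~\cite{omdt}.
\end{remark}

\section{Related Work}

\paragraph{Decision trees for MDPs.}
The loop of~\cite{source} builds on abstraction refinement for families of Markov chains~\cite{hordes}. \textsc{OMDT}~\cite{omdt} solves the same synthesis problem with a mixed-integer program. Other approaches compress a precomputed policy~\cite{dtcontrol}, possibly with a controlled loss of value~\cite{dtnest,eps}. They do not prove that the tree is optimal for its depth and are not affected by our bounds. Counterexamples are suggested in~\cite{source} as a way to improve scalability. By Theorem~\ref{thm:lower}, under SETH they cannot lower the leading term of the worst-case exponent.

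\paragraph{Branching rules.}
Dey et al.~\cite{dey} show that branching only on fractional variables of an integer program can be exponentially worse than optimal branching. Theorem~\ref{thm:guided} is a counterpart for rules guided by a maximizing policy. Gl\"aser and Pfetsch~\cite{gp} study the hardness of finding small branch-and-bound trees. A sweep of Algorithm~\ref{alg} resembles singleton consistency in constraint programming~\cite{db}.

\paragraph{Monotone satisfiability.}
Deriving hardness of proof search from minimum satisfying sets of monotone circuits is an idea of Alekhnovich and Razborov~\cite{ar}. The hashing step of Proposition~\ref{prop:gap} follows Marx~\cite{marx}. Umans~\cite{umans} used dispersers to amplify gaps for a related minimum-weight problem, and list recovery is a standard notion in coding theory, see e.g.~\cite{gi}. Proposition~\ref{prop:embed} is similar in spirit to the link between three-valued evaluation and monotone computation in~\cite{hazard}. Our reduction relies on the abstraction evaluating a whole monotone formula without exposing its gates to splitting. We therefore claim no new bound for resolution.

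\section{Conclusion}

We compared the work needed to certify an optimal DT of depth $k$ with the size $L$ of the best certificate. Policy-guided rules can be doubly exponential in $k$ when $L=O(k2^k)$. Lookahead needs $L^{k+O(\log k)}$ model-checking calls when $\beta=\poly(k)$, and under SETH no deterministic pruning-based algorithm improves the leading term of this exponent in its running time. These are worst-case results, and we have not evaluated the lookahead experimentally. It remains open (1)~whether the term $\log\beta$ is necessary when there are many actions or variables, and (2)~whether one or two levels of lookahead help on standard benchmarks.

\appendix

\section{Proofs}

When we describe a split and one of its parts is empty, the split is skipped.

\subsection{Proof of Lemma~\ref{lem:force}}\label{app:force}

\paragraph{Overloaded nodes.}
Let $n$ be a tree node of height $t$, and let $a_0<\dots<a_{2^t}$ be anchors, one from each of $2^t+1$ consecutive blocks. We claim that if every tree in $\fF$ sends all these anchors to $n$, then $L_{1/2}(\fF)\le2^{t+1}$.

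For $t=0$, split $\fF(\mathcal{A}_n)$ into the actions that are legal in $a_0$ and the rest. The first part enables no legal action in $a_1$, and the second enables none in $a_0$. Neither family-MDP has a legal path, so both have value at most $1/2$ by Lemma~\ref{lem:risk}.

For $t>0$, let $r=2^{t-1}$ and split into $\mathcal{B}_n\ge a_r$ and $\mathcal{B}_n<a_r$. In the first part, $a_0,\dots,a_r$ go to the left child. In the second, $a_r,\dots,a_{2r}$ go to the right child. By induction, each part has a certificate of size at most $2^t$.

\paragraph{Fixing the bounds.}
Start with $\fF_k$ and process the inner nodes from the root downwards. Let $n$ have height $t+1$ and leaves $i,\dots,j$, and let its left subtree end with leaf $h$. In the current family the ancestors of $n$ have canonical bounds, so the blocks $I_i,\dots,I_j$ reach $n$. Two splits divide the family into the parts $\mathcal{B}_n<q_h$, $\mathcal{B}_n=q_h$ and $\mathcal{B}_n>q_h$.

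In the first part, the $2^t+1$ anchors $q_h,\dots,q_j$ reach the right child. In the third part, $\mathcal{B}_n\ge q_h+1=p_{h+1}$, so the $2^t+1$ anchors $p_i,\dots,p_{h+1}$ reach the left child. By the claim, these two parts have certificates of total size at most $2^{t+2}$. We continue with the middle part.

There are $2^{k-t-1}$ nodes of height $t+1$, so each of the $k$ levels contributes at most $2^{k+1}$ leaves. The family that remains at the end is $\fC$. \qed

\subsection{Proof of Theorem~\ref{thm:guided}}\label{app:guided}

\paragraph{Construction.}
For $z\in[m]$, define a block MDP $M_z$ with blocks $I_i=\{p_i,q_i\}=\{2i-1,2i\}$. The goal is thus $2m+1$. The \emph{preferred} action is bit $0$ in $p_i$ and bit $1$ in $q_i$. It leads from $s$ to $s+1$ with probability $1$. The other legal action leads to $s+1$ with probability $1/2$ in block $I_z$ and with probability $\lambda=1-\frac1{8m}$ in all other blocks. With the remaining probability it leads to the sink. Every legal path visits all anchors. All $M_z$ have the same action-labelled transition graph, and a family enables the same actions in all of them.

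\paragraph{A small certificate.}
Split $\fC$ on the action of leaf $z$ into bit $0$ and the rest. In both parts, some anchor of $I_z$ has only risky choices. Every path to the goal is either not legal or visits this anchor, so both parts have value at most $1/2$ by Lemma~\ref{lem:risk}. By Lemma~\ref{lem:force}, $L_{1/2}(\fF_k)\le k2^{k+1}+2$. In particular $\opt\le1/2$. Quitting attains this value, so $\opt=1/2$ and $L\le k2^{k+1}+2$.

\paragraph{Live families.}
Call $\fF$ \emph{$z$-live} if it enables a legal action in every block state and the preferred action in both states of $I_z$. Every family that contains a $z$-live family is $z$-live. Let $\sigma_\fF$ play the preferred action where $\fF$ enables it, and the other legal action elsewhere.

Suppose that $\fF$ is $z$-live. In $M_z$, the policy $\sigma_\fF$ reaches the goal from every block state with probability at least $\lambda^{2m}\ge3/4$. Actions that are not legal yield at most $1/2$, and the preferred action is strictly better than the other legal one. By backward induction, $\sigma_\fF$ takes the unique optimal action of $M_z(\fF)$ in every block state. It also visits every block state with positive probability. Hence it is the only maximizing policy, up to the fixed choices in the absorbing states.

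Since $V(\sigma_\fF)>\opt$, the loop on $M_z$ splits $\fF$ whenever it pops it, whatever the incumbent. Moreover, $\sigma_\fF$ and its induced chain are the same for all $z$ for which $\fF$ is $z$-live. The rule therefore chooses the same split for all these $z$.

\paragraph{Counting.}
Starting from $\fF_k$, apply this split to every family that is $z$-live for some $z$. We obtain a finite binary tree $T$ whose leaves partition $\fF_k$ and are not $z$-live for any $z$. A family that contains $f_\xi$ and $f_{\xi'}$ with $\xi_z\ne\xi'_z$ is $z$-live. So the $2^m$ trees $f_\xi$ lie in different leaves, and $T$ has at least $2^m-1$ inner nodes.

For some $z$, at least $(2^m-1)/m$ of these nodes are $z$-live. Their ancestors are $z$-live too, so the loop on $M_z$ reaches and splits all of them. It thus performs at least $2(2^m-1)/m\ge2^m/m=2^{2^k-k}$ iterations. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

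\paragraph{Soundness.}
We show by induction on $j$ that a successful call $\Refute(\fF,j)$ yields a $\theta$-certificate of $\fF$ with at most one leaf per model-checking call. Every part removed during the call was the argument of a successful call with a smaller index, and so has a certificate. Each removal either is a split of the current family or removes all of it. Any family that remains at the end satisfies $U\le\theta$. Attaching the certificates of the removed parts along this sequence of splits gives the required certificate.

\paragraph{Chains.}
A \emph{chain} is a sequence $\fG_0,\dots,\fG_t$ of families in which each $\fG_{i-1}$ is split into $\fG_i$ and a family $\fH_i$. Step $i$ has \emph{weight} $L_\theta(\fH_i)\ge1$, and the weight of a chain is the sum over its steps. For $j\ge1$ we use the following fact.
\begin{itemize}
\item[($*$)] A chain of weight less than $2^j$ either has weight less than $2^{j-1}$, or consists of a chain of weight less than $2^{j-1}$, a single step, and another chain of weight less than $2^{j-1}$.
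\end{itemize}
The single step is the first one at which the accumulated weight reaches $2^{j-1}$.

\paragraph{Completeness.}
We prove two statements by simultaneous induction.
\begin{itemize}
\item[($R_j$)] If $L_\theta(\fF)<2^j$, then $\Refute(\fF,j)$ succeeds.
\item[($T_j$)] If $\fG_0,\dots,\fG_t$ is a chain of weight less than $2^j$ and $\fF\subseteq\fG_0$, then $\Trim(\fF,j)\subseteq\fG_t$.
\end{itemize}
Note that \Trim{} and \Sweep{} never enlarge their argument. Statement ($T_0$) holds because a chain of weight less than $1$ has no steps.

To derive ($R_j$) from ($T_{j-1}$), take a minimum certificate of $\fF$. Walk from its root to a leaf, always entering a child with at least as many leaves as its sibling. This gives a chain of weight less than $2^j$ whose steps each have weight less than $2^{j-1}$ and whose last family $\fG_t$ satisfies $U(\fG_t)\le\theta$. By ($*$), it consists of at most three chains of weight less than $2^{j-1}$. By ($T_{j-1}$), the three calls of \Trim{} leave a subset of $\fG_t$. This subset is empty or has $U\le\theta$, so the call succeeds.

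To derive ($T_j$) from ($T_{j-1}$) and ($R_j$), it suffices by ($*$) to show that $\Sweep(\cdot,j)$ performs a single step of weight less than $2^j$. Let step $i$ split parameter $x$, and let the input of the sweep be contained in $\fG_{i-1}$. Consider the current family $\fF$ while the sweep treats $x$. For every non-empty $Z\subseteq\fF(x)\cap\fH_i(x)$ we have $\fF[x\mapsto Z]\subseteq\fH_i$. By Lemma~\ref{lem:mono} and ($R_j$), the call $\Refute(\fF[x\mapsto Z],j)$ succeeds.

If $x$ is not a bound parameter, all values in $\fH_i(x)$ are therefore removed. If $x$ is a bound parameter, then $\fH_i(x)$ is the lower or the upper part of $\fG_{i-1}(x)$. At the start of the corresponding binary search, $\fF(x)\cap\fH_i(x)$ is an initial or final segment of $\fF(x)$ of some length $r^*\ge0$. Every tested segment of length at most $r^*$ is refuted. Hence $\mathit{hi}>r^*$ holds throughout, and the search ends with $\mathit{lo}=\mathit{hi}-1\ge r^*$. In both cases the output of the sweep is contained in $\fG_i$.

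\paragraph{Cost.}
A binary search makes at most $\lceil\log(|W|+1)\rceil$ calls of \Refute. There are $2^k-1$ inner nodes and $2^k$ leaves, so a sweep makes at most $K=2^k\beta$ such calls. The numbers of model-checking calls in $\Refute(\cdot,j)$ and $\Trim(\cdot,j)$ are thus at most $\rho_j$ and $\tau_j$, where
\[ \tau_0=0,\qquad \rho_j=1+3\tau_{j-1},\qquad \tau_j=2\tau_{j-1}+K\rho_j. \]
Then $\rho_1=1$ and $\rho_{j+1}=(3K+2)\rho_j-1\le4K\rho_j$. Put $J=\lfloor\log L_\theta(\fF_k)\rfloor$. By ($R_{J+1}$), the main loop stops at some $j\le J+1$. The total number of model-checking calls is at most
\[ \sum_{i=0}^{J}(4K)^i\;\le\;2(4K)^J\;\le\;2\,L_\theta(\fF_k)^{\,k+2+\log\beta}. \]

The recurrences charge one unit to every call of \Refute{} and at least one such call to every sweep. They therefore bound the number of all function calls up to a constant factor. Each call does $\poly(|M|,2^k)$ work of its own when $\theta=\opt$. Indeed, the parameters of different nodes are independent. So $s$ reaches a given leaf in some tree of $\fF$ iff every node on the way admits a predicate that sends $s$ in the right direction. This yields $M(\fF)$ in polynomial time, and its value is computed by linear programming. \qed

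\subsection{Proof of Proposition~\ref{prop:embed}}\label{app:embed}

\paragraph{Construction.}
We may assume that $\land$ and $\lor$ are binary. For every subformula occurrence $\varphi$ we build an acyclic gadget with an entry state, a \emph{true exit} and a \emph{false exit}. All legal transitions are deterministic.
\begin{itemize}
\item For $\varphi=y_i$, take two new states $a,a'$ in block $I_i$, with entry $a$. In $a$, bit $0$ leads to $a'$ and bit $1$ to the true exit. In $a'$, bit $1$ leads to the false exit and bit $0$ to the true exit.
\item For $\varphi=\varphi_1\land\varphi_2$, enter at $\varphi_1$ and connect its true exit to the entry of $\varphi_2$. The true exit is that of $\varphi_2$, and the two false exits are merged.
\item For $\varphi=\varphi_1\lor\varphi_2$, enter at $\varphi_1$ and connect its false exit to the entry of $\varphi_2$. The false exit is that of $\varphi_2$, and the two true exits are merged.
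\end{itemize}
In $M_\psi$, both legal actions lead along $p_1,q_1,p_2,q_2,\dots,p_m,q_m$ and then to the entry of $\psi$. The false exit of $\psi$ is the goal and its true exit is the sink. The gadget states of block $I_i$ are numbered between $p_i$ and $q_i$. This is an acyclic block MDP with $2|\psi|+2m+2$ states.

\paragraph{Gadget property.}
Let $Y\subseteq[m]$. Suppose that for each $i\in Y$ only one bit is allowed in $I_i$, the same in all its states, and that both bits are allowed in all other blocks. We claim that the false exit of $\varphi$ is reachable from its entry by allowed bits iff $\varphi(Y)=0$.

For $y_i$, the false exit requires both bits, which are allowed iff $i\notin Y$. For a disjunction, it requires the false exits of both parts. For a conjunction with $\varphi_1(Y)=0$, it is reachable within $\varphi_1$. If $\varphi_1(Y)=1$, every maximal path through $\varphi_1$ enters $\varphi_2$, so the false exit is reachable iff $\varphi_2(Y)=0$. This proves the claim. Consequently, a legal path with allowed bits exists iff $\psi(Y)=0$.

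\paragraph{Upper bound.}
Choose $Y$ with $\psi(Y)=1$ and $|Y|=w(\psi)$. For each $i\in Y$ in turn, split the action parameter of leaf $i$ into bit $0$ and the rest. This divides $\fC$ into $2^{w(\psi)}$ families. Each enables exactly one bit in the blocks indexed by $Y$ and both bits elsewhere, and so has no legal path. Lemmas~\ref{lem:risk} and~\ref{lem:force} give $L_{1/2}(\fF_k)\le2^{w(\psi)}+k2^{k+1}$. Hence $\opt\le1/2$, and quitting attains this value.

\paragraph{Lower bound.}
Let $M'$ be a sub-MDP with $V(M')<1$. Let $Z$ be the set of all $\xi\in\{0,1\}^m$ for which $\sigma_{f_\xi}$ is a policy of $M'$. Assume $Z\neq\emptyset$, and let $Y$ be the set of coordinates on which all members of $Z$ agree. Then $M'$ enables the common bit throughout each block indexed by $Y$, and both bits throughout all other blocks.

If $\psi(Y)=0$, then $M'$ has a legal path. This path is deterministic and repeats no state, so it extends to a policy of value $1$, a contradiction. Thus $\psi(Y)=1$ and $|Z|\le2^{m-|Y|}\le2^{m-w(\psi)}$. A cover must account for all $2^m$ vectors $\xi$, so it has at least $2^{w(\psi)}$ members. \qed

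\subsection{Proof of Proposition~\ref{prop:gap}}\label{app:gap}

We may assume that $\Phi$ has at least one clause and no repeated clauses, so it has $\poly(n)$ clauses.

\paragraph{Parameters.}
For an integer $k$, let
\[ \kappa=\lceil\log k\rceil,\qquad b=k-7\kappa,\qquad u=k\,(b-4\kappa-2)\le k^2. \]
Choose the least $k$ with $k^6u\ge n$. Since $k^6u=(1-o(1))k^8$, we have $k^8=(1+o(1))n$. After adding dummy variables, divide the variables of $\Phi$ into $k^6$ \emph{groups} of $u$ variables each. An assignment to one group is a \emph{message} $\mu\in\{0,1\}^u$, which we also read as an integer below $2^u$.

\paragraph{The code.}
Consider a map $E\colon\{0,1\}^u\to(\{0,1\}^b)^k$. Call a set $X$ of $k^5$ messages \emph{bad} if $|\{E(\mu)_j:\mu\in X\}|\le k^4$ for every position $j\in[k]$. We construct an $E$ without bad sets.

Choose $E$ uniformly at random. For a fixed $X$ and a fixed position, a union bound over the lists of $k^4$ symbols shows that the condition holds with probability at most $2^{bk^4}(k^42^{-b})^{k^5}$. The $k$ positions are independent, and there are at most $2^{uk^5}$ sets $X$. The logarithm of the expected number of bad sets is therefore at most
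\[ uk^5+bk^5+k^6(4\kappa-b)\;=\;bk^5-2k^6\;<\;0. \]

Now fix the values $E(\mu)$ one at a time, always minimizing the conditional expectation of the number of bad sets. This expectation stays below $1$, so the final map has no bad set. A conditional expectation is computed exactly by enumerating the at most $2^{k^7}$ sets $X$ and, for each, the at most $2^{bk\cdot k^5}\le2^{k^7}$ choices of its remaining codewords. There are at most $2^{k^2}$ messages and $2^{k^2}$ candidate codewords, so the construction takes time $2^{O(k^7)}$.

\paragraph{The formula.}
We use a variable $y_{g,j,a}$ for each group $g$, position $j\in[k]$ and symbol $a\in\{0,1\}^b$. There are $k^72^b\le2^k=m$ of them, and we identify them with distinct variables among $y_1,\dots,y_m$. For a group $g$ and a message $\mu$, let
\[ \chi_{g,\mu}=\bigwedge\nolimits_{j\in[k]}y_{g,j,E(\mu)_j}. \]

A \emph{test} is a pair $(H,\pi)$, where $H$ is a set of at most $k^4$ groups and $\pi$ is one of the first $k^{18}$ primes. A test partitions the messages of each group into \emph{cells}. The cells are the singletons for groups in $H$, and the residue classes modulo $\pi$ for all other groups. A \emph{selection} $\Gamma$ for the test picks one cell $\Gamma_g$ for each group $g$. We write $(g,\mu)\models C$ if assigning $\mu$ to group $g$ makes a literal of clause $C$ true. Define
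\[
\psi\;=\;\Big(\bigwedge_{i\in[m]}y_i\Big)\;\lor\;
\bigwedge_{(H,\pi)}\;\;\bigvee_{\Gamma}\;\;\bigwedge_{C\in\Phi}\;\;
\bigvee_{\substack{g,\ \mu\in\Gamma_g\\ (g,\mu)\models C}}\chi_{g,\mu}.
\]
Empty disjunctions are false and are eliminated by the usual simplifications. The first disjunct always remains, so the result is a monotone formula without constants.

\paragraph{Size.}
For large $k$, the first $k^{18}$ primes are at most $k^{19}$. There are at most $2^{k^6}k^{18}$ tests. Each has at most $2^{uk^4}(k^{19})^{k^6}=2^{O(k^6\log k)}$ selections. The subformula for one selection has size at most $\poly(n)\cdot k^6\cdot2^u\cdot k$. Hence $|\psi|\le2^{O(k^6\log k)}$, and the whole construction takes time $2^{O(k^7)}=2^{o(n)}$.

\paragraph{Satisfiable case.}
Let a satisfying assignment give the message $\mu_g$ to group $g$. Make the $k^7$ variables $y_{g,j,E(\mu_g)_j}$ true, so that every $\chi_{g,\mu_g}$ holds. For any test, select the cells that contain the messages $\mu_g$. Every clause is satisfied by some $(g,\mu_g)$, so $\psi$ is true. Thus $w(\psi)\le k^7$.

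\paragraph{Unsatisfiable case.}
Suppose that $\psi(Y)=1$ and $|Y|\le k^8$. We show that $\Phi$ is satisfiable. Since $k^8<m$ for large $k$, the second disjunct of $\psi$ holds.

Call a message $\mu$ \emph{active} in group $g$ if $\chi_{g,\mu}(Y)=1$. Let $H$ be the set of groups $g$ for which $Y$ makes more than $k^4$ variables $y_{g,j,a}$ true. Then $|H|\le k^4$. In a group outside $H$, the codewords of the active messages show at most $k^4$ symbols in each position. As $E$ has no bad set, such a group has fewer than $k^5$ active messages.

Multiply the differences $|\mu-\mu'|$ over all groups outside $H$ and all pairs of distinct messages active in that group. There are fewer than $k^6\cdot k^{10}$ factors, each positive and below $2^{k^2}$. The product is thus a positive integer below $2^{k^{18}}$ and has fewer than $k^{18}$ distinct prime divisors. So one of the first $k^{18}$ primes, say $\pi$, does not divide it.

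Under the test $(H,\pi)$, every cell of every group contains at most one active message. Since $\psi(Y)=1$, this test has a selection $\Gamma$ such that every clause is satisfied by an active message in a selected cell. Assign to each group $g$ the unique active message in $\Gamma_g$ if there is one, and an arbitrary message otherwise. This assignment satisfies every clause of $\Phi$. Therefore $w(\psi)>k^8$ whenever $\Phi$ is unsatisfiable. \qed

\end{document}
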